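# A CONVERSE TO THE VISCOSITY APPROXIMATION METHOD: STABLE SELECTION OF COMMON SOLUTIONS FOR VARIATIONAL INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit of a viscosity approximation method depends only on the solution set and solves a variational inequality over that set. We prove a converse for arbitrary deterministic algorithms in a real Hilbert space. Suppose that, for every proximal mapping with a fixed point, the points at which an algorithm evaluates the mapping converge weakly to a fixed point. Suppose also that this limit depends only on the fixed point set, continuously for the Hausdorff distance between bounded sets. Then the limit is the unique solution of a variational inequality whose operator does not depend on the problem. If the continuity is uniform on subsets of each ball, the same selection is the strong limit of a viscosity scheme for common solutions of variational inclusion and fixed point problems. This scheme may restart finitely many times, and its viscosity mapping need not be a contraction. In $\ell^2$ we also show, with no continuity assumption, that a linear scheme with arbitrary real coefficients selects the nearest solution if its weak limit, for firmly nonexpansive mappings, is a solution determined by the solution set and the starting point.

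**Key Words and Phrases**: Viscosity approximation, nonexpansive mapping, variational inclusion, variational inequality, selection rule, pseudomonotone operator.

**2020 Mathematics Subject Classification**: 47J25, 47J20, 47H05, 47H09.

## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space. Given an $\alpha$-inverse-strongly monotone mapping $A:H\to H$ and a maximal monotone mapping $M:H\to2^H$, we write $VI(H,A,M)$ for the solution set of the *variational inclusion*

$$0\in Ax+Mx. \tag{1.1}$$

If $S:H\to H$ is nonexpansive with fixed point set $F(S)$, the *common solution problem* asks for a point of

$$F:=F(S)\cap VI(H,A,M). \tag{1.2}$$

Two special cases should be kept in mind.

(I) When $M$ is the normal cone of a closed convex set, (1.1) is the classical variational inequality.

(II) When $A=0$ and $M=0$, (1.2) is the fixed point problem for $S$. In particular, $F$ can be any closed convex set.

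Since $F$ may contain many points, a convergent method also makes a choice among them. In 1967, Halpern [8] introduced the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$, which for suitable $\alpha_n$ chooses the fixed point nearest to $u$; see also Wittmann [17]. In 2000, Moudafi [11] replaced $u$ by $f(x_n)$, where $f$ is a contraction, in the spirit of the selection principles of Attouch [1]. In 2011, Petrot, Wangkeeree and Kumam [15] treated (1.2) by the scheme

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSW^2x_n,\qquad W=(I+\lambda M)^{-1}(I-\lambda A), \tag{1.3}$$

where $0<\lambda<2\alpha$ and the parameters in $[0,1]$ satisfy

- (C1) $\alpha_n+\beta_n+\gamma_n=1$;
- (C2) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

They proved strong convergence to the point $z=P_Ff(z)$, that is, to the solution of

$$z\in F,\qquad \langle z-f(z),y-z\rangle\ge0\quad\text{for all }y\in F. \tag{1.4}$$

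The hybrid steepest descent method of Yamada [18] and the Haugazeau-type methods of Bauschke and Combettes [2] work differently, but they share two features with (1.3). The limit depends on the problem only through $F$, and it solves a variational inequality over $F$.

Is the second feature only a consequence of how these methods were designed? An iteration with inertia, line searches or a long memory might conceivably choose something else, such as the Chebyshev center of $F$, or a solution less sensitive to perturbations of $F$.

In this paper we show that the variational inequality is forced. We allow every deterministic algorithm, with no linearity, continuity or memory restriction. We require that the points at which it evaluates the mapping converge weakly to a solution $s(F)$ depending only on $F$, at least for all proximal mappings with a fixed point. Our results are as follows.

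- If $s$ is Hausdorff continuous on bounded sets, then $s(F)$ is the unique solution over $F$ of the variational inequality for one fixed, set-valued, strictly pseudomonotone operator (Theorem 3.1).
- Among rules that are uniformly continuous on subsets of each ball, this characterizes the rules that can be computed. Each of them is computed, with strong convergence, by (1.3) with a suitable, possibly discontinuous $f$ and finitely many restarts (Theorem 3.2 and Corollary 3.3).
- A continuous computable rule that commutes with the isometries fixing a point is the nearest point rule (Theorem 4.1). For linear schemes with arbitrary real coefficients, acting on firmly nonexpansive mappings of $\ell^2$, continuity need not be assumed (Theorem 4.2).
- If $\dim H\ge2$, no computable rule has Hölder exponent larger than $1/2$ on subsets of every ball. Thus the rule (1.4) has the best possible exponent (Theorem 4.3).

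Remark 3.4 shows that neither the continuity of $s$ nor the convergence of the evaluation points can be omitted from Theorem 3.1. Methods of Krasnosel'skii–Mann type lie outside its scope, because their limit depends on the mapping and not only on $F$.

The closest results known to us concern restricted families of methods. Z. Chen [7] interprets anchored schemes as Tikhonov regularization. Ryu [16] characterizes certain resolvent splittings, and Yoon, Ryu and Grimmer [19] characterize the linear fixed point methods with optimal worst-case rate. We know of no earlier characterization of the limits of arbitrary algorithms.

Several ideas in the proofs come from elsewhere. Property (a) in Step 2 below is Nash's independence of irrelevant alternatives [12]. Passing from it to a binary relation follows revealed preference theory; see Peters and Wakker [14] and, for the link with pseudomonotonicity, John [9]. There the property is an axiom, whereas here it is deduced from convergence. Step 5 uses a resisting oracle in the sense of Nemirovsky and Yudin [13]. Normalized steps for variational inequalities over fixed point sets appear in [5], and our restarts are the expanding truncations of stochastic approximation [6].

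## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Let $\mathcal C$ be the family of nonempty closed convex subsets of $H$. For $C\in\mathcal C$, $P_C$ is the metric projection and $d_C$ is the distance function. The Hausdorff distance is $d_H$, the closed ball of radius $R$ about $0$ is $\mathbb B_R$, and $[x,y]$ is the segment from $x$ to $y$.

A mapping $A$ is *$\alpha$-inverse-strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$

on its domain. For $\alpha=1$ this says that $I-A$ is *firmly nonexpansive*. A *proximal mapping* is a mapping $\operatorname{prox}_\psi=(I+\partial\psi)^{-1}$ with $\psi$ proper, convex and lower semicontinuous.

We use the following standard facts.

**Lemma 2.1.** ([3, 10])

(1) *The mapping $\operatorname{prox}_\psi$ is firmly nonexpansive, and its fixed points are the minimizers of $\psi$. Each $P_C$ is a proximal mapping, and $\nabla(\frac12d_C^2)=I-P_C$ is nonexpansive.*

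(2) *If $\varphi$ is convex with $L$-Lipschitz gradient, then $\nabla\varphi$ is $1/L$-inverse-strongly monotone. If $L\le1$, then $I-\nabla\varphi$ is a proximal mapping.*

**Lemma 2.2.** ([3])

(1) *If $U:H\to H$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Ux_k\to0$, then $Ux=x$.*

(2) *The mapping $W$ in (1.3) is averaged, and $F(W)=VI(H,A,M)$. If $F\ne\emptyset$, then $SW^2$ is nonexpansive with fixed point set $F$.*

**Lemma 2.3.** ([3, 4])

(1) *An $\alpha$-inverse-strongly monotone mapping on any subset of $H$ extends to one on $H$. (Apply Kirszbraun's theorem to $I-2\alpha A$.)*

(2) *The sum of two $2$-inverse-strongly monotone mappings is $1$-inverse-strongly monotone. If they have a common zero, the zeros of the sum are their common zeros.*

**Definition 2.4.** A *selection rule* is a mapping $s:\mathcal C\to H$ with $s(C)\in C$. It is *continuous* if its restriction to bounded sets is continuous from $d_H$ to the norm. It is *stable* if, for every $R$,

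$$\omega_R(\delta):=\sup\{\|s(C)-s(D)\|:\ C,D\in\mathcal C,\ C\cup D\subset\mathbb B_R,\ d_H(C,D)\le\delta\}$$

tends to $0$ as $\delta\to0$. It is *variational* if there is $\Gamma:H\to2^H$ with nonempty values such that, for each $C\in\mathcal C$, the point $s(C)$ is the unique solution $z$ of

$$z\in C,\qquad\text{there is }g\in\Gamma(z)\text{ with }\langle g,y-z\rangle\ge0\text{ for all }y\in C. \tag{2.1}$$

In finite dimensions every continuous rule is stable, by Blaschke's selection theorem.

The rule (1.4) is stable in every dimension. Indeed, let $f$ have contraction constant $k$, let $z=s(C)$ and $z'=s(D)$, and let $d_H(C,D)\le\delta$. Adding the two variational inequalities gives

$$(1-k)\|z-z'\|^2\le\delta\big(\|z-f(z)\|+\|z'-f(z')\|\big). \tag{2.2}$$

**Definition 2.5.** An *algorithm* consists of a point $x_0\in H$ and arbitrary mappings $\Phi_n:H^{n+1}\to H$. Its *run* for $T:H\to H$ is the sequence

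$$x_{n+1}=\Phi_n(Tx_0,\dots,Tx_n),\qquad n\ge0.$$

It *computes $s$ weakly* on a class of nonexpansive mappings if $x_n\rightharpoonup s(F(T))$ for every $T$ in the class with $F(T)\ne\emptyset$. It *computes $s$ strongly* if the convergence is in norm.

Dependence on $x_0,\dots,x_n$ is included, since these points are determined by the earlier values of $T$. A method with several evaluations per step is included by listing all its evaluation points in order. By (II), a method for (1.2) that uses $S$ through its values gives an algorithm in this sense.

If an algorithm computes $s$ weakly on the projections, then for each $C\in\mathcal C$

$$s(C)=s(C\cap\mathbb B_R)\quad\text{for all large }R. \tag{2.3}$$

Indeed, the run for $P_C$ is bounded, so all the points $P_Cx_n$ lie in $\mathbb B_R$ for large $R$. This run is then also the run for $P_{C\cap\mathbb B_R}$.

## 3. Main results

We first prove that the variational inequality is necessary, and then that the viscosity scheme suffices.

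**Theorem 3.1.** *Let $s$ be a continuous selection rule that some algorithm computes weakly on the proximal mappings. Then $s$ is variational. Moreover, the operator $\Gamma$ is strictly pseudomonotone: if $x\ne y$, $g\in\Gamma(x)$ and $g'\in\Gamma(y)$, then*

$$\langle g,y-x\rangle\ge0\quad\Longrightarrow\quad\langle g',y-x\rangle>0.$$

*Proof.* **Step 1.** We prove the following *cutting property*.

(P) *Let $C\in\mathcal C$ be bounded, let $\|e\|=1$, and let $D=\{x\in C:\langle e,x\rangle\le c\}$ be nonempty. If one of $s(C)$, $s(D)$ lies in $V=\{x:\langle e,x\rangle<c\}$, then $s(C)=s(D)$.*

For $t\ge c$ put $C_t=\{x\in C:\langle e,x\rangle\le t\}$, and fix $p\in C\cap V$. If $c\le t<t'$, the homothety with center $p$ and ratio $(t-\langle e,p\rangle)/(t'-\langle e,p\rangle)$ maps $C_{t'}$ into $C_t$. Hence

$$d_H(C_t,C_{t'})\le\frac{(t'-t)\operatorname{diam}C}{c-\langle e,p\rangle}.$$

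So $\sigma(t)=s(C_t)$ is a continuous path. It starts at $s(D)$, equals $s(C)$ for large $t$, and meets $V$.

Let $q_1,q_2,\dots$ enumerate the rationals greater than $c$, and define

$$a_t(r)=\sup\{2^{-k}(r-q_k)_+:\ q_k>t\},\qquad r\in\mathbb R.$$

The function $a_t$ is nondecreasing and $\frac12$-Lipschitz, and it vanishes exactly on $(-\infty,t]$. The supremum is attained, because its terms are nonnegative and tend to $0$. Put

$$T_tx=x-\tfrac12(x-P_Cx)-a_t(\langle e,x\rangle)e.$$

Then $T_t=I-\nabla\varphi_t$, where $\varphi_t(x)=\frac14d_C^2(x)+\int_c^{\langle e,x\rangle}a_t(r)\,dr$. By Lemma 2.1, $T_t$ is a proximal mapping with $F(T_t)=C_t$. This family has two further properties:

- for each $x$, the set $\{T_tx:t\ge c\}$ is countable;
- for $x\in V$, the value $T_tx$ does not depend on $t$.

Let $\{x_n^t\}$ be the run for $T_t$. By the first property and induction on $N$, only countably many lists

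$$(T_tx_0^t,\dots,T_tx_N^t),\qquad t\ge c,\ N\ge0, \tag{3.1}$$

occur.

Suppose $\sigma(t)\in V$. By weak convergence there is $N$ with $x_n^t\in V$ for all $n>N$. If $t'$ has the same list (3.1) for this $N$, the second property shows inductively that the two runs coincide. Hence $\sigma(t')=\sigma(t)$.

It follows that $\sigma$ takes only countably many values in $V$. A nonconstant path through a point of the open set $V$ meets every small sphere about that point, and so takes uncountably many values in $V$. Therefore $\sigma$ is constant, which proves (P).

**Step 2.** For compact sets $D\subset C$ in $\mathcal C$, we claim:

(a) if $s(C)\in D$, then $s(D)=s(C)$;

(b) if $D$ contains a neighborhood of $s(D)$ relative to $C$, then $s(C)=s(D)$.

For (a), cover the compact set $\{x\in C:d_D(x)\ge\varepsilon\}$ by finitely many open half-spaces whose closures miss $D$. Remove them from $C$ one at a time. The remaining set $C_\varepsilon$ satisfies $d_H(C_\varepsilon,D)\le\varepsilon$, and $s(C_\varepsilon)=s(C)$ by (P). Now let $\varepsilon\to0$.

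For (b), compactness gives a finite intersection $Z$ of closed half-spaces, each with $s(D)$ in its interior, such that $C\cap Z=D\cap Z$. Cutting $D$ by these half-spaces gives $s(D\cap Z)=s(D)$. Undoing the cuts of $C$ one at a time then gives $s(C)=s(D)$, again by (P).

Define

$$x\succeq y\quad\Longleftrightarrow\quad s([x,y])=x.$$

This relation is antisymmetric, and it is closed by continuity of $s$. By (a) and (b), the validity of $x\succeq x+td$ does not depend on $t>0$. By (a), if $C\in\mathcal C$ is compact, then

$$s(C)\succeq y\quad\text{for all }y\in C. \tag{3.2}$$

**Step 3.** We construct $\Gamma$. The set

$$K(x)=\{d\in H:\ x\not\succeq x+d\}$$

is an open cone, possibly empty, that does not contain $0$. We show that it is convex.

Suppose that $d_1,d_2\in K(x)$ but $x\succeq y:=x+d_1+d_2$. Put

$$E=\operatorname{span}\{d_1,d_2\},\qquad L=[x,y],\qquad L_\varepsilon=L+(\mathbb B_\varepsilon\cap E).$$

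Then $z_\varepsilon:=s(L_\varepsilon)\to x$ as $\varepsilon\to0$. If $z_\varepsilon\notin L$, let $g_\varepsilon$ be the unit vector in the direction of $P_Lz_\varepsilon-z_\varepsilon$. If $z_\varepsilon\in L$, let $g_\varepsilon\in E$ be any unit vector with $\langle g_\varepsilon,y-z_\varepsilon\rangle\ge0$. This inequality then holds in both cases.

If $d\in E$ and $\langle g_\varepsilon,d\rangle>0$, then $z_\varepsilon+td\in L_\varepsilon$ for small $t>0$. Hence $z_\varepsilon\succeq z_\varepsilon+d$ by (3.2).

Let $g$ be a cluster point of $g_\varepsilon$ as $\varepsilon\to0$. Closedness gives $x\succeq x+d$ for all $d\in E$ with $\langle g,d\rangle>0$, and then for all $d\in E$ with $\langle g,d\rangle\ge0$. Since $\langle g,d_1+d_2\rangle\ge0$, this applies to $d_1$ or to $d_2$, a contradiction.

Set $\Gamma(x)=\{0\}$ if $K(x)=\emptyset$, and otherwise set

$$\Gamma(x)=\{g:\ \|g\|=1,\ \langle g,d\rangle<0\text{ for all }d\in K(x)\}.$$

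For $z\in C\in\mathcal C$ we have

$$z\text{ solves (2.1)}\quad\Longleftrightarrow\quad z\succeq y\text{ for all }y\in C. \tag{3.3}$$

The forward implication is immediate. For the converse, separate the open convex cone $K(z)$, if it is nonempty, from the disjoint convex set $C-z$, which contains $0$. Taking $C=\{z\}$ shows that $\Gamma(z)\ne\emptyset$.

By antisymmetry, (2.1) has at most one solution, and

$$x\succeq y,\quad x\ne y,\quad g'\in\Gamma(y)\quad\Longrightarrow\quad\langle g',y-x\rangle>0. \tag{3.4}$$

In particular, $\Gamma$ is strictly pseudomonotone. It remains to prove (3.2) for noncompact sets.

**Step 4.** Every bounded $C\in\mathcal C$ contains a point $w$ with $w\succeq y$ for all $y\in C$.

We use Minty's argument. Choose $b(y)\in\Gamma(y)$, and consider the weakly compact sets

$$\{x\in C:\langle b(y),y-x\rangle\ge0\},\qquad y\in C.$$

By (3.2) and (3.4), those indexed by a finite set $Q$ all contain $s(\operatorname{conv}Q)$. Hence some point $w$ lies in all of them.

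Suppose that $v=s([w,y])\ne w$ for some $y\in C$, and put $m=(v+w)/2$. Then $v\succeq m$, so (3.4) gives

$$\langle b(m),m-w\rangle=-\langle b(m),m-v\rangle<0.$$

This contradicts the choice of $w$.

**Step 5.** For $C$ and $w$ as in Step 4, we show that $z:=s(C)$ equals $w$.

Suppose not. We construct a proximal mapping whose run does not converge weakly. A *record* consists of

- points $x_j,y_j$ $(0\le j<N)$, starting from the given $x_0$, with $x_{j+1}=\Phi_j(y_0,\dots,y_j)$;
- continuous affine functions $\ell_j$ with gradient $x_j-y_j$;
- a finite set $Q$ with $\{z,w\}\subset Q\subset C$.

These must satisfy:

(R1) $\ell_i(y_j)\le\ell_j(y_j)$ for all $i,j$;

(R2) for each $j$, either $\ell_j\equiv0$ and $y_j\in Q$, or $\ell_j(y_j)>0$ and $\ell_j<0$ on $Q$.

Start with $N=0$ and $Q=\{z,w\}$. Given a record, let $J$ be the set of indices of the second kind in (R2). Choose $\eta>0$ with $\ell_j<-\eta$ on $Q$ for $j\in J$. Let $G$ be either of the sets

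$$G_w=\operatorname{conv}Q,\qquad G_z=\{x\in C:\ \ell_j(x)\le-\eta\text{ for }j\in J\}.$$

By (3.2) and antisymmetry, $s(G_w)=w$. By repeated use of (P), $s(G_z)=z$. Define

$$\psi=\max\{\varepsilon d_G^2,\ \ell_j\ (j\in J)\},$$

where $\varepsilon>0$ is so small that $\varepsilon d_G^2(y_j)\le\ell_j(y_j)$ for $j\in J$. The set of minimizers of $\psi$ is $G$. Near each point of $G$ we have $\psi=\varepsilon d_G^2$, so $\partial\psi=\{0\}$ on $G$.

For every $j<N$ we have $\ell_j\le\psi$, with equality at $y_j$. Thus $y_j=\operatorname{prox}_\psi x_j$, and the run for $\operatorname{prox}_\psi$ continues the record. This run converges weakly to $s(G)$. Follow it up to an index $n\ge N$ with

$$|\langle x_n-s(G),z-w\rangle|<\tfrac13\|z-w\|^2. \tag{3.5}$$

For $N\le j\le n$, put

$$y_j=\operatorname{prox}_\psi x_j,\qquad \ell_j=\psi(y_j)+\langle x_j-y_j,\cdot-y_j\rangle.$$

Each $\ell_i$, old or new, supports $\psi$ at $y_i$, so (R1) persists.

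If a new $y_j$ lies in $G$, then $\ell_j\equiv0$, and we add $y_j$ to $Q$. Otherwise $\ell_j(y_j)>0$. In this case $\ell_j<0$ on $G$: if it vanished at a point of $G$, it would support $\psi$ there and would be identically zero. The old functions $\ell_j$, $j\in J$, are also negative on $G$, and $G$ contains the enlarged set $Q$. Hence (R2) persists.

Repeat this extension indefinitely, using $G_z$ and $G_w$ alternately, and put

$$\psi_\infty=\max\{0,\sup_j\ell_j\}.$$

This function is proper, convex and lower semicontinuous, and it attains its minimum $0$ at $z$. By (R1) and (R2), each $\ell_j$ supports it at $y_j$. So $\{x_n\}$ is the run for $\operatorname{prox}_{\psi_\infty}$, and it must converge weakly. This contradicts (3.5).

Thus (3.2) holds for all bounded $C\in\mathcal C$, and by (2.3) for all $C\in\mathcal C$. In view of (3.3), the proof is complete. □

For the converse we need a safeguard for boundedness. In the *restarted form* of (1.3), let $k$ be the number of restarts made so far. If the point given by (1.3) is at distance greater than $k+1$ from $x_0$, we restart by setting $x_{n+1}=x_0$ instead. The parameter sequences are not reset.

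**Theorem 3.2.** *Let $s$ be a stable variational selection rule. There is a mapping $f:H\to H$, depending only on $s$ and satisfying $\|f(x)-x\|\le1$, with the following property. Let $A$ be $\alpha$-inverse-strongly monotone, $M$ maximal monotone and $S$ nonexpansive, with $F=F(S)\cap VI(H,A,M)\ne\emptyset$. Let $x_0\in H$ and $0<\lambda<2\alpha$, and assume (C1)–(C3). Then:*

(1) *if the sequence (1.3) is bounded, it converges strongly to $s(F)$;*

(2) *the restarted form of (1.3) restarts only finitely often and converges strongly to $s(F)$.*

*Proof.* Rescale the nonzero elements of each $\Gamma(x)$ to have norm $1$; this does not change (2.1). Choose $b(x)\in\Gamma(x)$ and put $f=I-b$.

For $x,y\in\mathbb B_R$, $g\in\Gamma(x)$ and $0<\delta\le1$, we have

$$\langle g,x-y\rangle\le\delta\quad\Longrightarrow\quad\|s([x,y])-x\|\le\omega_{R+1}(\delta). \tag{3.6}$$

Indeed, $x$ solves (2.1) on $[x,y+\delta g]$, and this segment is within Hausdorff distance $\delta$ of $[x,y]$.

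Put $U=SW^2$ and $z=s(F)$. Let $g\in\Gamma(z)$ be as in (2.1) for $C=F$. Fix $0<\varepsilon<R$. We claim that there is $\delta>0$ such that

$$\varepsilon\le\|x-z\|\le R,\quad\|x-Ux\|\le\delta\quad\Longrightarrow\quad\langle b(x),x-z\rangle\ge2\delta. \tag{3.7}$$

Otherwise there are points $v_k$ with

$$\varepsilon\le\|v_k-z\|\le R,\qquad v_k-Uv_k\to0,\qquad\limsup_k\langle b(v_k),v_k-z\rangle\le0.$$

By Lemma 2.2, their weak cluster points lie in $F$, so $\limsup_k\langle g,z-v_k\rangle\le0$. Applying (3.6) at both endpoints of $[v_k,z]$, we get

$$s([v_k,z])-v_k\to0,\qquad s([v_k,z])-z\to0.$$

This contradicts $\|v_k-z\|\ge\varepsilon$ and proves (3.7).

By (C1), the point given by (1.3) is

$$\hat x_{n+1}=(1-\gamma_n)x_n+\gamma_nUx_n-\alpha_nb(x_n).$$

Hence

$$\|\hat x_{n+1}-z\|\le\|x_n-z\|+\alpha_n. \tag{3.8}$$

There is $\kappa>0$ with $\gamma_n(1-\gamma_n)\ge\kappa$ for large $n$. Writing $r_n=\|x_n-Ux_n\|$, we obtain for such $n$

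$$\|\hat x_{n+1}-z\|^2-\|x_n-z\|^2\le-\kappa r_n^2-2\alpha_n\langle b(x_n),x_n-z\rangle+2\alpha_nr_n+\alpha_n^2.$$

Suppose $\varepsilon\le\|x_n-z\|\le R$, so that $r_n\le2R$. If $r_n\le\delta$, the right side is at most $-2\delta\alpha_n+\alpha_n^2$, by (3.7). If $r_n>\delta$, it is at most $-\kappa\delta^2+(6R+1)\alpha_n$. Since $\alpha_n\to0$, for all large $n$ we have

$$\varepsilon\le\|x_n-z\|\le R\quad\Longrightarrow\quad\|\hat x_{n+1}-z\|^2\le\|x_n-z\|^2-\delta\alpha_n. \tag{3.9}$$

Assume that $\{x_n\}$ is bounded and that $x_{n+1}=\hat x_{n+1}$ for large $n$. Take $R>\max\{\varepsilon,\sup_n\|x_n-z\|\}$. Since $\sum_n\alpha_n=\infty$, (3.9) gives $\|x_n-z\|<\varepsilon$ infinitely often. For large $n$, (3.8) and (3.9) show that the sequence cannot leave the ball of radius $2\varepsilon$ about $z$. As $\varepsilon$ is arbitrary, $x_n\to z$. This proves (1).

For (2), take $\varepsilon=1$ and $R=\|x_0-z\|+2$. By (3.8) and (3.9), all sufficiently late steps of (1.3) map the closed ball of radius $R$ about $z$ into itself. After a sufficiently late restart, all points $\hat x_n$ therefore stay within $2R$ of $x_0$. No further restart can then occur once $k+1\ge2R$. So the restarts are finite in number, the sequence is bounded, and the preceding paragraph applies. □

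**Corollary 3.3.** *For a stable selection rule $s$, the following are equivalent:*

(i) *some algorithm computes $s$ weakly on the proximal mappings;*

(ii) *$s$ is variational;*

(iii) *for some $f:H\to H$, the restarted form of (1.3) converges strongly to $s(F)$ for all data as in Theorem 3.2;*

(iv) *some algorithm computes $s$ strongly on all nonexpansive mappings.*

*If $\dim H<\infty$, the equivalence holds for every continuous selection rule.*

*Proof.* Theorems 3.1 and 3.2 give (i)⇒(ii)⇒(iii). Taking $A=0$ and $M=0$ gives (iii)⇒(iv), and (iv)⇒(i) is clear. □

**Remark 3.4.** The following examples show the role of the hypotheses.

(1) On $\mathbb R$, the stable rule $s(C)=\frac12(P_C(-1)+P_C(1))$ is the limit of the mean of two Halpern sequences. It is not variational, since $s([-1,1])=0$ and $s([0,1])=\frac12$. So convergence of the evaluation points cannot be replaced by convergence of a separate output sequence.

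(2) On $\mathbb R$, let $s(C)=P_C(2)$ if $0\in C$, and $s(C)=P_C(1)$ otherwise. This rule is computed by testing whether $T0=0$ and then running Halpern's iteration. It is not variational, since $s([0,2])=2$ and $s([1,2])=1$. So continuity cannot be omitted.

(3) On $\mathbb R^2$, let $s(C)$ minimize $\|x\|_1+\|x\|^2$ over $C$. This rule is stable and variational. The point $(1,0)\ne s(\mathbb R^2)$ is selected from infinitely many half-planes, which is impossible for a rule of the form (1.4). So $f$ cannot in general be a contraction.

**Remark 3.5.** Step 1 uses only mappings whose fixed point sets are the sets $C_t$. Consequently, no algorithm converges weakly to the midpoint of $F(T)$ for all proximal mappings $T$ whose fixed point set is a segment. In particular, no algorithm in the sense of Definition 2.5 always converges to the Chebyshev center of a bounded solution set.

## 4. Applications

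We first identify the rule computed by a method that has no preferred direction.

**Theorem 4.1.** *Let $s$ be a continuous selection rule that some algorithm computes weakly on the proximal mappings. Suppose that $s(\rho C)=\rho s(C)$ for every surjective isometry $\rho$ fixing a given point $u$. Then $s(C)=P_Cu$ for all $C\in\mathcal C$.*

*Proof.* We may take $u=0$. Symmetry gives $s(H)=0$. In the notation of Theorem 3.1, it follows that $K(0)=\emptyset$ and that $-x\in K(x)$ for $x\ne0$.

Let $x\ne0$ and $d\in K(x)$. The convex cone $K(x)$ is invariant under reflection in the line $\mathbb Rx$, so it contains the projection of $d$ onto this line. It contains $-x$ but not $0$, so this projection is a negative multiple of $x$. Hence $x/\|x\|\in\Gamma(x)$, and $P_C0$ solves (2.1). □

Next consider a general *linear scheme*

$$x_n=u+\sum_{j<n}h_{nj}(Tx_j-x_j),\qquad n\ge0, \tag{4.1}$$

with prescribed real coefficients $h_{nj}$ of any sign and size. This form includes the Mann, Ishikawa, Halpern and inertial iterations with prescribed parameters. Here the cutting property can be proved without continuity.

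**Theorem 4.2.** *Let $H=\ell^2$ and $u\in H$. If (4.1) computes a selection rule $s$ weakly on the firmly nonexpansive mappings, then $s(C)=P_Cu$ for all $C\in\mathcal C$.*

*Proof.* We may take $u=0$. The scheme commutes with surjective linear isometries and acts componentwise on products. Thus the hypothesis also holds in $H^3$, and the first component of $s(C\times\{y\})$ is $s(C)$ for $y\in H^2$. If $0\in C$, the run is constant and $s(C)=0$.

**Step 1.** We prove (P). With its notation, the mappings

$$\tfrac18(I-P_C),\qquad\tfrac18(I-P_C)+\tfrac18(\langle e,\cdot\rangle-c)_+e$$

have zero sets $C$ and $D$, and they agree on $V$. Call them $A$ and $A'$, in such an order that the run $\{x_n\}$ for $I-A$ has its weak limit in $V$. Let $C'$ be the zero set of $A'$. The vectors $\eta_n=Ax_n-A'x_n$ vanish for all $n$ from some $N$ on. We must show that $x_n\rightharpoonup s(C')$.

Define $B=(B_1,B_2)$ on $H^2$ by

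$$B_1\xi=\varepsilon_1(\xi-e),\qquad B_2=A+\varepsilon_2I,\qquad 0<\varepsilon_1,\varepsilon_2\le\tfrac14.$$

By Lemma 2.1, $B$ is $2$-inverse-strongly monotone. It is also strongly monotone, so it is injective and has a unique zero $\zeta$. Let $\xi_n=(\xi_n^1,\xi_n^2)$ be the run for $I-B$.

Choose $\varepsilon_1$ so small that $\|\xi_j^1\|<\frac13$ for $j<N$. Since $\xi_n^1\rightharpoonup e$, there is $N'\ge N$ with $\|\xi_i^1\|>\frac23$ for $i\ge N'$. Next, $\xi_n^2\to x_n$ as $\varepsilon_2\to0$ for each fixed $n$. So we can choose $\varepsilon_2$ such that $\xi_i^2\ne\xi_j^2$ whenever $i,j<N'$ and $x_i\ne x_j$. There is then $\theta>0$ such that

$$\eta_i\ne\eta_j\ \Longrightarrow\ \|B\xi_i-B\xi_j\|\ge\theta,\qquad \eta_j\ne0\ \Longrightarrow\ \|B\xi_j\|\ge\theta. \tag{4.2}$$

For $\Lambda>0$, prescribe a mapping $E$ on a subset of $H\times H^2$ by

$$E(x_n,\Lambda\xi_n)=(\eta_n,\tfrac\Lambda2B\xi_n),\qquad E(p,\Lambda\zeta)=0\quad(p\in C').$$

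Let $\Delta$ denote differences between two such points $X=(x,\Lambda\xi)$, with $\eta=0$ at points of the second kind. Then

$$\langle\Delta E,\Delta X\rangle-2\|\Delta E\|^2\ge\langle\Delta\eta,\Delta x\rangle-2\|\Delta\eta\|^2+\tfrac{\Lambda^2}2\|\Delta(B\xi)\|^2.$$

The vectors $\Delta x$ and $\Delta\eta$ are bounded. By (4.2), the right side is nonnegative for all pairs once $\Lambda$ is large. So $E$ is well defined and, by Lemma 2.3, extends to a $2$-inverse-strongly monotone mapping on $H^3$. By the same lemma,

$$\tilde A(x,\xi)=\big(A'x,\tfrac\Lambda2B(\xi/\Lambda)\big)+E(x,\xi)$$

is $1$-inverse-strongly monotone with zero set $C'\times\{\Lambda\zeta\}$.

Since $\tilde A(x_n,\Lambda\xi_n)=(Ax_n,\Lambda B\xi_n)$, the run for $I-\tilde A$ is $(x_n,\Lambda\xi_n)$. Its first component therefore converges weakly to $s(C')$, proving (P).

**Step 2.** If $C_k\in\mathcal C$ decrease to $C\ne\emptyset$, then $s(C_k)\rightharpoonup s(C)$.

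Otherwise, after passing to a subsequence, there is $q$ with $\langle s(C_k)-s(C),q\rangle>1$ for all $k$. For $0<\varepsilon_i\le2^{-i}$, put

$$A_k=\sum_{i=1}^k\varepsilon_i(I-P_{C_i}),\qquad 1\le k\le\infty.$$

These mappings are $1$-inverse-strongly monotone. The zero set of $A_k$ is $C_k$ for finite $k$, and that of $A_\infty$ is $C$.

Once $\varepsilon_1,\dots,\varepsilon_k$ are fixed, choose $n_k\ge k$ such that the run for $I-A_k$ satisfies $\langle x_{n_k}-s(C),q\rangle>1$. Each iterate depends continuously on $(\varepsilon_i)\in\ell^1$. We can therefore require all later $\varepsilon_i$ to be so small that this inequality holds for $I-A_\infty$ too. The resulting run does not converge weakly to $s(C)$, a contradiction.

**Step 3.** Let $D\subset C$ be bounded members of $\mathcal C$. By separability, $C\setminus D$ is covered by countably many open half-spaces whose closures miss $D$. Removing them successively and using Steps 1 and 2, we obtain

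$$s(C)\in D\quad\Longrightarrow\quad s(D)=s(C). \tag{4.3}$$

Let $D$ be a closed ball with center $p$, and suppose $0\notin D$. By symmetry, $s(D)$ lies on the diameter $[a,a']\subset\mathbb Rp$, where $a=P_D0$. By (4.3), $s([a,a'])=s(D)$. If this point differed from $a$, then (P) would give $s(D)=s([0,a'])=0$, which is impossible. Hence $s(D)=P_D0$.

Finally, let $C$ be bounded with $0\notin C$, and let $0<\varepsilon<d_C(0)$. Put $z_\varepsilon=s(C+\mathbb B_\varepsilon)$ and $p=P_Cz_\varepsilon$. By (4.3),

$$z_\varepsilon=s(p+\mathbb B_\varepsilon)=p-\varepsilon p/\|p\|.$$

The characterization of $p=P_Cz_\varepsilon$ now gives $\langle p,y-p\rangle\ge0$ for all $y\in C$, so $p=P_C0$. Letting $\varepsilon\to0$ and using Step 2, we get $s(C)=P_C0$. The unbounded case follows from (2.3). □

We end with the sensitivity of the selected solution. On compact convex subsets of $\mathbb R^d$ there are Lipschitz selections, such as the Steiner point [4], whereas (2.2) gives only the Hölder exponent $1/2$. This loss is unavoidable for convergent algorithms.

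**Theorem 4.3.** *Let $\dim H\ge2$, and let $s$ be a selection rule that some algorithm computes weakly on the proximal mappings. Then there are $R,c>0$ such that $\omega_R(\delta)\ge c\sqrt\delta$ for $0<\delta\le1$.*

*Proof.* If $s$ is not stable, the conclusion is immediate. Otherwise Theorem 3.1 applies, and we use $b$ and (3.6) from the proof of Theorem 3.2.

Put $o=s(H)$ and $R=\|o\|+3$. Choose orthonormal vectors $e_1,e_2$, and $\mu\in(0,\frac12]$ with $\omega_R(2\mu)<\frac12$. Let $D$ be the closed ball of radius $\mu$ about $o+e_1$.

For $x\in D$ we have $s([o,x])=o$ and $\|x-o\|\ge\frac12$. So (3.6) gives $\langle b(x),x-o\rangle>2\mu$, and hence $\langle b(x),e_1\rangle>\mu$. Therefore

$$\tau(x)=\frac{\langle b(x),e_2\rangle}{\langle b(x),e_1\rangle}\quad\text{satisfies}\quad1+\tau(x)^2\le\mu^{-2}.$$

Given $N\ge1$, put $h=\mu^2/N$ and define

$$v_0=o+e_1,\qquad v_{k+1}=v_k+h\big(e_2-\tau(v_k)e_1\big),\qquad0\le k<N.$$

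Each step has length between $h$ and $h/\mu$, so all these points lie in $D$. Since $\langle b(v_k),v_{k+1}-v_k\rangle=0$, we have $s([v_k,v_{k+1}])=v_k$.

The differences $\tau(v_{k+1})-\tau(v_k)$ have sum at most $2/\mu$, so one of them is at most $2/(\mu N)$. For that $k$,

$$\langle b(v_{k+1}),v_{k+1}-v_k\rangle=h\langle b(v_{k+1}),e_1\rangle\big(\tau(v_{k+1})-\tau(v_k)\big)\le\frac{2\mu}{N^2}.$$

By (3.6),

$$\omega_R(2\mu/N^2)\ge\|v_{k+1}-v_k\|\ge\mu^2/N.$$

Since $N$ is arbitrary and $\omega_R$ is nondecreasing, the conclusion follows. □

## References

[1] H. Attouch, *Viscosity solutions of minimization problems*, SIAM J. Optim., **6**(1996), 769-806.

[2] H.H. Bauschke, P.L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., **26**(2001), 248-264.

[3] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

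[4] Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc., Providence, 2000.

[5] A. Cegielski, A. Gibali, S. Reich, R. Zalas, *An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space*, Numer. Funct. Anal. Optim., **34**(2013), 1067-1096.

[6] H.-F. Chen, *Stochastic Approximation and Its Applications*, Kluwer Academic, Dordrecht, 2002.

[7] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, arXiv:2605.30905, 2026.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[9] R. John, *Uses of generalized convexity and generalized monotonicity in economics*, in: Handbook of Generalized Convexity and Generalized Monotonicity, Springer, New York, 2005, 619-666.

[10] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, **93**(1965), 273-299.

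[11] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[12] J.F. Nash, *The bargaining problem*, Econometrica, **18**(1950), 155-162.

[13] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] H. Peters, P. Wakker, *Independence of irrelevant alternatives and revealed group preferences*, Econometrica, **59**(1991), 1787-1801.

[15] N. Petrot, R. Wangkeeree, P. Kumam, *A viscosity approximation method of common solutions for quasi variational inclusion and fixed point problems*, Fixed Point Theory, **12**(2011), no. 1, 165-178.

[16] E.K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., **182**(2020), 233-273.

[17] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math., **58**(1992), 486-491.

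[18] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, 473-504.

[19] T. Yoon, E.K. Ryu, B. Grimmer, *H-invariance theory: A complete characterization of minimax optimal fixed-point algorithms*, arXiv:2511.14915, 2025.
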